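\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Uniform Coverage for Bandit Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The average reward of a bandit algorithm can be estimated by fitting a simulator to logged data and running the algorithm inside it. \citet{bsi} call this Bandit Simulation for Inference (BSI). Their main theorem states that the estimator is asymptotically normal and that its Wald interval is valid, uniformly over the environment. The usual proof linearizes at the true parameter, shows separately that the estimated gradient converges, and joins the pieces with uniform Slutsky and continuous mapping theorems. We replace these steps with \textbf{one inequality}, obtained by linearizing at an arbitrary nearby point. The same estimation error then has many Gaussian approximations, so their variances agree, and this already justifies the plug-in variance. The proof takes about a page and quotes no limit theorem. The original statement tacitly needs a restriction on the size of the gradient and is false without one. The restriction we use is necessary for its coverage claim, and is automatic on bounded open parameter sets.
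\end{abstract}

\section{Introduction}
Before deploying a bandit algorithm, one would like a confidence interval for the reward it will earn. \citet{bsi} obtain one by simulating the algorithm in a fitted environment and propagating the error of the fit through a gradient. Their guarantee is uniform over environments. Uniformity is what complicates the proof, because each classical limit theorem must be replaced by a uniform version with hypotheses of its own. This raises a question:
\begin{center}
\textit{Can normality and coverage both be read off from a single elementary estimate?}
\end{center}
We show that they can.

\subsection{Motivating Inference Problem}
A bandit has finitely many arms, whose reward distributions are determined by a parameter $\lambda\in\Lambda\subseteq\R^k$. Fix a horizon $T$ and a target policy $\pi_1$, which may depend on the history in any way. Its value is
\[
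f(\lambda)\triangleq \E_{\lambda,\pi_1}\bigg[\frac1T\sum_{t=1}^T R_t\bigg].
\]
A behavior policy $\pi_0$ is run for $n$ rounds in the true environment $\lambda^*$, and the data yield an estimate $\hat\lambda\in\Lambda$. BSI estimates $\theta_T^*\triangleq f(\lambda^*)$ by $\hat\theta_T\triangleq f(\hat\lambda)$. Given a covariance estimate $\hat\Sigma$, it reports
\[
C_n(\alpha)\triangleq\Big[\hat\theta_T\pm z_{1-\alpha/2}\,\hat s/\sqrt n\Big],
\qquad \hat s^2\triangleq\hat g^\top\hat\Sigma\hat g,
\qquad \hat g\triangleq\nabla f(\hat\lambda).
\]
As in \citet{bsi}, Monte Carlo error in evaluating $f$ and $\nabla f$ is set aside.

\subsection{General Inference Objective}
We want guarantees that are uniform over $\lambda^*$ in a given set $\Lambda_0\subseteq\Lambda$. The setting of \citet{bsi} is $\Lambda_0=\Lambda$; allowing a smaller set costs nothing and lets the truth stay away from the boundary. Their Theorem~1 makes two claims. The first is that
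\[
W\triangleq\sqrt n\,(\hat\theta_T-\theta_T^*)
\]
is uniformly asymptotically normal. The second is that, if the limiting variance is bounded away from zero, then
\begin{equation}\label{eq:valid}
\liminf_{n\to\infty}\ \inf_{\lambda^*\in\Lambda_0}\PP\big(\theta_T^*\in C_n(\alpha)\big)\ge1-\alpha
\end{equation}
for every $\alpha\in(0,1)$ and every positive definite, uniformly consistent $\hat\Sigma$. We call such a $\hat\Sigma$ \textit{admissible}.

\subsection{Contributions}
\begin{enumerate}
\item \textbf{One inequality for both claims.} We derive normality and variance consistency from the same bound, \eqref{eq:key} below. The proof (Appendix~\ref{app:main}) works directly from the definitions. It needs no subsequences or compactness, and it never shows that the estimated gradient converges.
\item \textbf{The exact scope of the theorem.} Both claims can fail when the gradient is unbounded (Example~\ref{ex:false}). We prove them as stated for bounded gradients, which includes every bounded open $\Lambda$. For unbounded gradients we prove a weighted form of the first claim, and we prove the second in exactly the cases where it is true (Proposition~\ref{prop:necessary}). The proof of the main theorem does not use these results on scope.
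\end{enumerate}

\section{Related Work}
\textbf{Inference by bandit simulation.}
The method, the assumptions and the theorem are due to \citet{bsi}. Their proof consists of a uniform linearization lemma, four uses of Slutsky's theorem and one of the continuous mapping theorem, all in uniform form. Ours differs in two ways. \textit{(i) The base point:} they expand at $\lambda^*$, whereas we leave the base point free. \textit{(ii) The variance:} they pass through uniform consistency of $\hat g$, which they deduce from continuity of $\nabla f$. That deduction calls for uniform continuity, which their differentiability condition does not supply on a general $\Lambda$ (Example~\ref{ex:discs}). Our proof has no such step.

\medskip\noindent\textbf{The uniform delta method.}
The short textbook argument along parameter sequences \citep[Theorem~3.8]{vdv} applies when the sequence converges to an interior point, so it does not cover a general $\Lambda$. The closest general treatment is \citet{kasy}. His Theorem~2 gives uniform convergence after dividing by the norm of the gradient, much as in our \eqref{eq:normal}. His Proposition~1 studentizes under stronger hypotheses, including a Lipschitz derivative and a uniformly nonsingular covariance. \citet{bh} prove uniform Slutsky and continuous mapping theorems for uniformly absolutely continuous families of limit laws.

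Our elementary tools are standard. Rescaling a Lipschitz test function is how \citet{kasy} proves his Theorem~1. Splitting an expectation over a good and a bad event appears, for instance, in the proof of Theorem~4.3 of \citet{bh}. Subtracting two expansions is the idea behind strict differentiability, and identifying a Gaussian variance through the characteristic function is classical. The step we have not seen elsewhere is to vary the base point, so that the normal approximation itself proves consistency of the variance.

\section{Bandit Simulation for Inference with a Free Base Point}
Probabilities refer to data collected by $\pi_0$ in environment $\lambda^*$. Unmarked suprema and infima are over $\lambda^*\in\Lambda_0$, and $\|\cdot\|$ is the Euclidean or operator norm. Let $\BL$ be the class of $1$-Lipschitz functions bounded by $1$ in absolute value. For random vectors or their laws, put
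\[
d(X,Y)\triangleq\sup_{h\in\BL}|\E h(X)-\E h(Y)|.
\]
\citet{bsi} do not define uniform convergence in distribution. We use the definition of \citet[Appendix~B.1]{zjm}, on which they build, and of \citet{kasy}: it means $\sup d(X_n,X)\to0$. Order symbols are uniform as well. Thus $X_n=o_P(1)$ means $\sup\PP(|X_n|>\eta)\to0$ for each $\eta>0$, and $X_n=O_P(1)$ means $\lim_{K\to\infty}\limsup_n\sup\PP(|X_n|>K)=0$.

\subsection{Normality and Coverage under Static Behavior Policies}
The two assumptions are those of \citet{bsi}. Write $Z\triangleq\sqrt n(\hat\lambda-\lambda^*)$.

\begin{assumption}[Asymptotic Normality of $\hat\lambda$]\label{as:normal}
There are covariance matrices $\Sigma=\Sigma_{\lambda^*,\pi_0}$ with $\sup\|\Sigma\|<\infty$ and $d_n\triangleq\sup d\big(Z,\N(0,\Sigma)\big)\to0$.
\end{assumption}

\begin{assumption}[Differentiability]\label{as:diff}
The gradient $\nabla f$ is continuous on $\Lambda$, and as $\delta\to0$,
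\[
\omega(\delta)\triangleq\sup_{\substack{\lambda,\mu\in\Lambda\\0<\|\lambda-\mu\|\le\delta}}
\frac{|f(\lambda)-f(\mu)-\nabla f(\mu)^\top(\lambda-\mu)|}{\|\lambda-\mu\|}\to0 .
\]
\end{assumption}

Continuity of $\nabla f$ is used only in Proposition~\ref{prop:necessary}. Let $g\triangleq\nabla f(\lambda^*)$ and $s^2\triangleq g^\top\Sigma g$. The restriction missing from the original coverage claim is
\begin{equation}\label{eq:G}
\sup\|g\|/s<\infty\qquad\text{and}\qquad\|\hat g\|/s=O_P(1).\tag{G}
\end{equation}
It is immediate when $\nabla f$ is bounded and $\inf s>0$.

\begin{theorem}[Bandit Simulation for Inference: Static $\pi_0$]\label{thm:main}
Under Assumptions~\ref{as:normal}--\ref{as:diff}, there are numbers $\epsilon_n\to0$ such that
\begin{equation}\label{eq:normal}
d\big(W,\N(0,s^2)\big)\le\epsilon_n\,(2+\|g\|)\qquad\text{for all }\lambda^*\in\Lambda_0 .
\end{equation}
If also $\inf s>0$ and \eqref{eq:G} holds, then $W/s\to\N(0,1)$ uniformly in distribution. In that case every admissible $\hat\Sigma$ gives $\hat s/s=1+o_P(1)$ and, for every $\alpha\in(0,1)$,
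\begin{equation}\label{eq:cover}
\sup\big|\PP\big(\theta_T^*\in C_n(\alpha)\big)-(1-\alpha)\big|\to0 .
\end{equation}
In particular, if $\nabla f$ is bounded, both claims of \citet[Theorem~1]{bsi} hold as stated.
\end{theorem}

The idea is as follows. For any fixed $\mu$ near $\lambda^*$, expanding both $f(\hat\lambda)$ and $f(\lambda^*)$ at $\mu$ gives $W\approx\nabla f(\mu)^\top Z$. So $W$ is approximately Gaussian with variance
\[
v(\mu)\triangleq\nabla f(\mu)^\top\Sigma\,\nabla f(\mu),
\]
where $\Sigma$ remains the covariance at $\lambda^*$. But $W$ does not depend on $\mu$. Hence $v$ is nearly constant on a neighborhood of $\lambda^*$, and $\hat\lambda$ falls in that neighborhood with high probability. The full proof is in Appendix~\ref{app:main}.

\subsection{Size of the Gradient}
In the usual settings there is nothing further to check. Part (a) below covers the parameter sets for which \citet[Proposition~1]{bsi} verify Assumption~\ref{as:diff}.

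\begin{prop}[Sufficient Conditions]\label{prop:sufficient}
Let Assumptions~\ref{as:normal}--\ref{as:diff} hold.
\begin{itemize}
\item[(a)] If $\Lambda$ is bounded and open, then $\nabla f$ is bounded.
\item[(b)] If $s$ and the smallest eigenvalue of $\Sigma$ are bounded away from zero, then \eqref{eq:G} holds.
\end{itemize}
\end{prop}

In general, assuming \eqref{eq:G} gives up no true case of the coverage claim.

\begin{prop}[Necessity]\label{prop:necessary}
Let Assumptions~\ref{as:normal}--\ref{as:diff} hold with $\inf s>0$, and suppose an admissible $\hat\Sigma$ exists. If \eqref{eq:valid} holds for every $\alpha\in(0,1)$ and every admissible $\hat\Sigma$, then \eqref{eq:G} holds.
\end{prop}

The proofs are in Appendices~\ref{app:sufficient} and~\ref{app:necessary}.

\begin{example}[Bernoulli rewards]
Let $\lambda\in\Lambda=[0,1]^k$ be the vector of arm means. Each of the finitely many histories has a probability that is polynomial in $\lambda$, so $f$ is a polynomial. For every $\pi_1$, Assumption~\ref{as:diff} therefore holds and $\nabla f$ is bounded.
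\end{example}

\begin{example}[Both claims can fail for unbounded gradients]\label{ex:false}
Take $\Lambda_0=\Lambda=\R$ and one arm with rewards $\N(f(\lambda),1)$, where $f(\lambda)=\lambda+\lambda|\lambda|$. Then $f'(\lambda)=1+2|\lambda|$ and $\omega(\delta)\le\delta$. Let $\hat\lambda$ be $f^{-1}$ of the sample mean, so that $W\sim\N(0,1)$ exactly. Since $f'\ge1$, we have $|Z|\le|W|$ and $|W-gZ|\le W^2/\sqrt n$. Hence Assumption~\ref{as:normal} holds with $\Sigma=g^{-2}$, and $s=1$.

The estimate $\hat\Sigma=\hat g^{-2}e^{-|\hat\lambda|/n}$ is admissible, because $(f')^{-2}$ is Lipschitz and the exponential factor changes $\hat g^{-2}$ by at most $1/n$. Yet $\hat s^2=e^{-|\hat\lambda|/n}$, so for each $n$ the coverage tends to $0$ as $\lambda^*\to\infty$.

For the first claim, replace $\hat\lambda$ by $\hat\lambda+1/n$. This moves $Z$ by $n^{-1/2}$ and so preserves Assumption~\ref{as:normal}. When $\hat\lambda\ge0$ it increases $W$ by at least $2\hat\lambda/\sqrt n$, which for each $n$ diverges in probability as $\lambda^*\to\infty$.
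\end{example}

\begin{example}[The gradient need not be uniformly continuous]\label{ex:discs}
Let $\Lambda\subset\R^2$ be the union of the open discs $D_j$ with center $(2^{-j},0)$ and radius $4^{-j}$, for $j\ge4$. Let $f(x,y)=(-1)^jy$ on $D_j$. Expansions within a disc are exact. From another disc to a point of $D_j$, the remainder is at most $2\cdot4^{-j}$ and the distance is at least $2^{-j}/4$. Thus $\omega(\delta)\le32\delta$, although $\nabla f$ takes the values $(0,1)$ and $(0,-1)$ at arbitrarily close points.
\end{example}

\subsection{Extension to Policy Contrasts}
The proof uses nothing about $f$ beyond Assumption~\ref{as:diff}, which is preserved under differences. Theorem~\ref{thm:main} therefore applies when $f$ is the difference between the values of two policies, with $g$, $s$ and \eqref{eq:G} referring to that difference. This gives Corollary~1 of \citet{bsi}, with the same qualification on the gradient.

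\section{Discussion}
The usual analysis of a Wald interval treats the estimator and its standard error as two problems. Under uniform differentiability, the first solves the second. Nearby gradients may differ, but they must assign nearly the same variance to the estimation error, and the interval needs nothing more. This is why the proof is indifferent to the shape of $\Lambda$ and the rank of $\Sigma$.

We have treated the main theorem of \citet{bsi}, in which $\Sigma$ is deterministic. Their projection intervals for adaptive behavior policies and their sub-Gaussian approximation are separate results, which we do not reprove.

\appendix
\section{Theory Results}

\subsection{Proof of Theorem~\ref{thm:main}: Static $\pi_0$}\label{app:main}

\begin{proof}
Choose $1\le M_n\to\infty$ so slowly that $r_n\triangleq3M_n\,\omega(2M_n/\sqrt n)\to0$, and let
\[
B\triangleq\{\mu\in\Lambda:\sqrt n\,\|\mu-\lambda^*\|\le M_n\}.
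\]
Assumption~\ref{as:normal}, applied to the test function $\min(1,\|x\|/M_n)$, gives
\[
\PP(\hat\lambda\notin B)\le p_n\triangleq d_n+\sup\sqrt{\operatorname{tr}\Sigma}\,/M_n\to0 .
\]

\textbf{The inequality.}
Fix a nonrandom $\mu\in B$ and $t>0$. When $\hat\lambda\in B$, expanding $f(\hat\lambda)$ and $f(\lambda^*)$ at $\mu$ and subtracting gives $|W-\nabla f(\mu)^\top Z|\le r_n$. So for $h\in\BL$, replacing $W$ by $\nabla f(\mu)^\top Z$ changes $\E h(tW)$ by at most $tr_n+2p_n$. The function $x\mapsto h(t\nabla f(\mu)^\top x)$ lies in $\BL$ once divided by $1+t\|\nabla f(\mu)\|$. Replacing $Z$ by a $\N(0,\Sigma)$ vector therefore costs at most a further $(1+t\|\nabla f(\mu)\|)\,d_n$. With $\epsilon_n\triangleq r_n+2p_n+d_n\to0$, we obtain
\begin{equation}\label{eq:key}
\boxed{\;d\big(tW,\ \N(0,t^2v(\mu))\big)\le\epsilon_n\big(1+t+t\|\nabla f(\mu)\|\big)\quad\text{for all }\mu\in B,\ t>0.\;}
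\end{equation}
Taking $\mu=\lambda^*$ and $t=1$ proves \eqref{eq:normal}. From now on assume $\inf s>0$ and \eqref{eq:G}. Taking $\mu=\lambda^*$ and $t=1/s$ proves $\sup d(W/s,\N(0,1))\to0$.

\textbf{The variance.}
The cosine lies in $\BL$ and has mean $e^{-\sigma^2/2}$ under $\N(0,\sigma^2)$. So \eqref{eq:key} at $\mu$ and at $\lambda^*$ gives two approximations to the same number $\E\cos(tW)$, whence
\begin{equation}\label{eq:cos}
\big|e^{-t^2v(\mu)/2}-e^{-t^2s^2/2}\big|\le\epsilon_n\big(2+2t+t\|g\|+t\|\nabla f(\mu)\|\big).
\end{equation}
Nothing in \eqref{eq:cos} is random, and it holds for every $\mu\in B$. We may therefore put $\mu=\hat\lambda$ on the event $\hat\lambda\in B$. For $t=1/s$ the right side is $o_P(1)$ by \eqref{eq:G}, and taking logarithms gives $v(\hat\lambda)/s^2=1+o_P(1)$. Since
\[
|\hat s^2-v(\hat\lambda)|/s^2\le(\|\hat g\|/s)^2\,\|\hat\Sigma-\Sigma\|=o_P(1),
\]
we conclude that $\hat s/s=1+o_P(1)$.

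\textbf{Coverage.}
Let $z=z_{1-\alpha/2}$ and $\eta\in(0,1)$. Take $(1/\eta)$-Lipschitz functions $h_\pm$ with
\[
\one_{|x|\le z-2\eta}\le h_-(x)\le\one_{|x|\le z-\eta},
\qquad
\one_{|x|\le z+\eta}\le h_+(x)\le\one_{|x|\le z+2\eta}.
\]
With probability tending uniformly to one, $z|\hat s/s-1|\le\eta$. The indicator of the coverage event $\{|W|\le z\hat s\}$ then lies between $h_-(W/s)$ and $h_+(W/s)$. As $\eta h_\pm\in\BL$, the means of these two variables converge uniformly to the means of $h_\pm$ under $\N(0,1)$, which are within $2\eta$ of $1-\alpha$. Letting $\eta\to0$ proves \eqref{eq:cover}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sufficient}: Sufficient Conditions}\label{app:sufficient}

\begin{proof}
\textbf{Part (a).}
Choose $\delta>0$ with $\omega(\delta)\le1$. Cover $\Lambda$ by finitely many open balls $U$ of diameter $\delta$, each meeting $\Lambda$. The open set $U\cap\Lambda$ contains points $x,x+\eta e_1,\dots,x+\eta e_k$ for some $\eta>0$. Expanding at any $\mu\in U\cap\Lambda$ gives
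\[
|f(x+\eta e_i)-f(x)-\eta\,\partial_if(\mu)|\le2\delta .
\]
So $\nabla f$ is bounded on each of the finitely many sets $U\cap\Lambda$.

\textbf{Part (b).}
Suppose first only that $\inf s>0$ and $\sup\|g\|/s<\infty$. On the event $\hat\lambda\in B$, put $\mu=\hat\lambda$ and $t=1/(s+\|\hat g\|)$ in \eqref{eq:cos}. The right side is at most a constant times $\epsilon_n$. Moreover $t^2v(\hat\lambda)\le\sup\|\Sigma\|$ and $t^2s^2\le1$, so both exponents lie in a fixed bounded interval. Taking logarithms gives
\begin{equation}\label{eq:rough}
v(\hat\lambda)=s^2+o_P(1)\,(s^2+\|\hat g\|^2).
\end{equation}
Now let $\Sigma\succeq cI$ with $c>0$. Then $c\|g\|^2\le s^2$, so the first half of \eqref{eq:G} holds and \eqref{eq:rough} applies. Also $c\|\hat g\|^2\le v(\hat\lambda)$. Inserting \eqref{eq:rough} and absorbing $o_P(1)\|\hat g\|^2$ into the left side gives $\|\hat g\|/s=O_P(1)$.
\end{proof}

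\subsection{Proof of Proposition~\ref{prop:necessary}: Necessity}\label{app:necessary}

\begin{proof}
Fix an admissible $\hat\Sigma$. Let $\rho\triangleq\|\hat g\|/\hat s$, with $\rho=0$ if $\hat g=0$. Call a sequence of true parameters $\lambda_n^*\in\Lambda_0$ \textit{regular} if $d(W/s,\N(0,1))\to0$ along it.

\textbf{Along every regular sequence, $\rho$ is bounded in probability.}
Otherwise there are $K_n\to\infty$ with $\beta\triangleq\limsup_n\PP(\rho>K_n)>0$ along the sequence. On $\{\rho\le K_n\}$ put $\tilde\Sigma=\hat\Sigma$. On $\{\rho>K_n\}$ put
\[
\tilde\Sigma=Q\hat\Sigma Q+\frac{I}{n(1+\|\hat g\|^2)},
\qquad Q=I-uu^\top,\qquad u=\hat g/\|\hat g\|.
\]
We have $\hat\Sigma-Q\hat\Sigma Q=uu^\top\hat\Sigma+Q\hat\Sigma uu^\top$ and $\|\hat\Sigma u\|^2\le\|\hat\Sigma\|\,u^\top\hat\Sigma u=\|\hat\Sigma\|/\rho^2$. Hence
\[
\|\tilde\Sigma-\hat\Sigma\|\le2\|\hat\Sigma\|^{1/2}/K_n+1/n=o_P(1),
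\]
and the positive definite matrix $\tilde\Sigma$ is admissible. On $\{\rho>K_n\}$ we have $\hat g^\top\tilde\Sigma\hat g\le1/n$, so its interval covers only if $|W|\le z_{1-\alpha/2}/\sqrt n$. By regularity and $\inf s>0$, this has vanishing probability. The coverage thus has limit inferior at most $1-\beta$, contradicting \eqref{eq:valid} for $\alpha<\beta$.

\textbf{First half of \eqref{eq:G}.}
Suppose that for each $j\ge1$ there is $\lambda^{(j)}\in\Lambda_0$ at which $\|g\|/s>j$. For fixed $j$, continuity of $\nabla f$ gives $\hat g\to g$ in probability under $\lambda^{(j)}$. Theorem~\ref{thm:main} then applies to the singleton $\{\lambda^{(j)}\}$, and gives $d(W/s,\N(0,1))\to0$ and $\rho\to\|g\|/s$ in probability. Choose $n_1<n_2<\cdots$ so that, under $\lambda^{(j)}$ and for all $n\ge n_j$,
\[
d\big(W/s,\N(0,1)\big)\le1/j\qquad\text{and}\qquad\PP(\rho>j)\ge1/2 .
\]
Setting $\lambda_n^*=\lambda^{(j)}$ for $n_j\le n<n_{j+1}$ gives a regular sequence along which $\rho$ is not bounded in probability, a contradiction.

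\textbf{Second half of \eqref{eq:G}.}
By the first half and \eqref{eq:key} with $\mu=\lambda^*$ and $t=1/s$, every sequence is regular. So $\rho=O_P(1)$ uniformly. The first half also makes \eqref{eq:rough} available, and therefore
\[
\|\hat g\|^2=\rho^2\hat s^2\le\rho^2\big(v(\hat\lambda)+\|\hat g\|^2\|\hat\Sigma-\Sigma\|\big)
=O_P(1)\,s^2+o_P(1)\,\|\hat g\|^2 .
\]
Absorbing the last term into the left side gives $\|\hat g\|/s=O_P(1)$.
\end{proof}

\end{document}
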